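\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\X}{\bm{X}}
\newcommand{\E}{\bm{E}}
\newcommand{\V}{\textbf{var}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\KK}{\mathsf{K}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Random Effects with Arbitrary Similarity Graphs]{Graph-theoretic Inference for Random Effects with Arbitrary Similarity Graphs: Tail Calibration and Worst-Case Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The rank-based graph test of Chu and Bai for random effects is calibrated by a central limit theorem that requires four conditions on the similarity graph and a fixed number $I$ of clusters. We show that all four conditions can be removed in balanced designs with many clusters, provided the null variance is not too small, and we determine the worst-case size of the test. At nominal level $\alpha\in[I^{-5/2},1/2]$, the largest size over all graphs and responses is asymptotically $\alpha+I^{-1}\Phi(z_\alpha/\sqrt2)$. In this range, normal $p$-values therefore have vanishing relative error for every graph exactly when $\alpha I^2\sqrt{\log I}\to\infty$. The proof rests on a Cram\'er-type bound, valid for any number and sizes of clusters, in which the quadratic part of the statistic is measured by spectral and Euclidean norms instead of degrees. This bound has optimal order and range, and it contains the original limit theorem.
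\end{abstract}
\maketitle

\section{Introduction}
When observations come in groups, an early modeling decision is whether to include a random effect. This is hard to settle by fitting a model if the fixed effects are high-dimensional. \citet{chu} proposed a model-free test, based on the association measure of \citet{fr}, that adds up response ranks along the within-cluster edges of a similarity graph on the covariates. Their Theorem 3.1 states that the standardized statistic is asymptotically normal under permutation of the cluster labels. It assumes a fixed number of large clusters and four conditions that limit the density of the graph, the local variation of the ranks, and the size of hubs.

In this work, we ask what happens without these assumptions, and how far into the tail the normal approximation can be trusted. Similarity graphs on high-dimensional data tend to have large hubs \citep{hubs}, and mixed models often have many clusters. Moreover, an analytic $p$-value is most useful at the small levels needed when many responses are screened. At such levels it is the relative error that matters, and weak convergence does not control it.

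We give two answers. Theorem \ref{thm:cramer} bounds the relative error, for every graph and every design, by one computable quantity. It implies the theorem of \citet{chu} under their fourth condition alone. For the usual graphs in balanced designs, it allows any maximum degree of smaller order than the sample size. Theorem \ref{thm:free} then removes every condition on the graph in balanced designs with many clusters. It identifies the level at which calibration first fails, together with the cause: two similar hubs that fall in the same cluster.

Weak convergence of graph-based statistics is well studied. For two groups, \citet{zhu} allow dense graphs, \citet{wu} obtain Gaussian limits under a spectral condition, and \citet{athreya} characterize normality for independent labels and unweighted graphs. For independent uniform labels and unweighted graphs, \citet{bdm} and \citet{fang} showed that no graph condition is needed when the number of groups and the mean count both diverge. These two papers are the closest predecessors of Theorem \ref{thm:free}, but they do not address relative errors. \citet{zou} give upper tail bounds for double-indexed permutation statistics. Relative errors for single-indexed permutation statistics were obtained by \citet{cfs} and refined by \citet{lll}. The closest predecessor of Theorem \ref{thm:cramer} is \citet{lsx}, who treat double-indexed statistics. They assume a bound $\delta'$ on absolute row sums of the standardized array, and their error bound contains a term $N\delta'^3$, where $N$ is the sample size. Absolute row sums grow linearly with the degrees, so large hubs are excluded. Our bound needs no absolute row sums of the quadratic part and has no additional factor depending on $N$.

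\subsection{Notation and assumptions}
There are $N\ge4$ observations $(X_i,Y_i)$, with $Y_i$ real, divided into $I\ge2$ clusters $C_1,\dots,C_I$ of sizes $n_1,\dots,n_I$. The design is \emph{balanced} if all sizes equal some $n\ge2$. The data are held fixed, and $\PP$, $\E$ and $\V$ refer to the permutation null distribution. We write $\|S\|_q=(\E|S|^q)^{1/q}$. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ and $\asymp$ are absolute. For a matrix, $\|\cdot\|_{\max}$, $\|\cdot\|_{\row}$, $\|\cdot\|_{\op}$ and $\|\cdot\|_{\Fr}$ are the largest absolute entry, the largest Euclidean row norm, the spectral norm and the Frobenius norm.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, $\bPhi=1-\Phi$, and $z_\alpha=\Phi^{-1}(\alpha)$. We use the standard bound $\varphi(y)/\bPhi(y)\le1+|y|$. Since $\bPhi(y)/\varphi(y)$ decreases and $y\bPhi(y)/\varphi(y)$ increases on $[0,\infty)$,
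\begin{equation}\label{eq:mills}
e^{x^2v/(2+2v)}\le\frac{\bPhi(x/\sqrt{1+v})}{\bPhi(x)}\le\sqrt{1+v}\;e^{x^2v/(2+2v)},\qquad x,v\ge0.
\end{equation}

\section{Inference for Random Effects with a General Similarity Graph}

\subsection{The Test Statistic}
Let $G_{\X}$ be a graph on the observations, such as the $k$-nearest neighbor graph ($k$-NN) or the $k$-minimum spanning tree ($k$-MST) of the covariates. We view it as a set of ordered pairs, counting an undirected edge in both directions, and let $a_{ij}$ indicate that $(i,j)\in G_{\X}$. Let $r_{ij}$ be the rank of $|Y_j-Y_i|$ among the distances from $Y_i$ to the other responses, and let $R_i(j)=(r_{ij}-1)/N$. The statistic of \citet{chu} is
\[
Z_I=\frac{\mathcal V_I-\E(\mathcal V_I)}{\sigma},\qquad \mathcal V_I=\sum_{s=1}^I\sum_{i,j\in C_s}a_{ij}R_i(j),\qquad\sigma^2=\V(\mathcal V_I),
\]
and the test rejects when $Z_I\le z_\alpha$. We assume $\sigma>0$ and put $R_{\X,1}=\sum_{i,j}a_{ij}R_i(j)^2$.

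Let $w_{ij}=a_{ij}R_i(j)+a_{ji}R_j(i)\in[0,2]$, and let $c_{ij}$ indicate that $i$ and $j$ are distinct members of one cluster. Under the permutation null distribution, $\mathcal V_I=\frac12\sum_{i,j}w_{ij}c_{\pi(i)\pi(j)}$ for a uniform permutation $\pi$. For a symmetric matrix $Q$ with zero diagonal, let $\bar Q$ be its mean off-diagonal entry, and define
\[
\dot Q_i=\sum_jQ_{ij}-(N-1)\bar Q,\qquad Q^\circ_{ij}=Q_{ij}-\bar Q-\frac{\dot Q_i+\dot Q_j}{N-2}\quad(i\ne j),\qquad Q_{ii}^\circ=0.
\]
The rows of $Q^\circ$ sum to zero. The following decomposition is classical; see \citet{be}.

\begin{lemma}\label{lem:dec}
For any symmetric $w$ and $c$ with zero diagonals,
\begin{align*}
\mathcal V_I&=\binom N2\bar w\bar c+\frac1{N-2}\sum_i\dot w_i\dot c_{\pi(i)}+\frac12\sum_{i,j}w^\circ_{ij}c^\circ_{\pi(i)\pi(j)},\\
\E(\mathcal V_I)&=\binom N2\bar w\bar c,\qquad
\sigma^2=\frac{\sum_i\dot w_i^2\sum_j\dot c_j^2}{(N-1)(N-2)^2}+\frac{\|w^\circ\|_{\Fr}^2\|c^\circ\|_{\Fr}^2}{2N(N-3)}.
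\end{align*}
\end{lemma}

Appendix \ref{app:dec} contains a proof.

\section{Theoretical Results}

\subsection{Asymptotic Null Distribution}
The accuracy of the normal approximation is governed by two quantities:
\begin{align*}
\delta_0&=\frac{\max_i|\dot w_i|\max_j|\dot c_j|}{(N-2)\sigma},\\
\delta&=\max\left\{\delta_0,\ \frac{\|w^\circ\|_{\max}\|c^\circ\|_{\max}}{\sigma},\ \frac{\|w^\circ\|_{\row}\|c^\circ\|_{\row}}{\sqrt N\,\sigma},\ \frac{\|w^\circ\|_{\op}\|c^\circ\|_{\op}}{N\sigma}\right\}.
\end{align*}
The term $\delta_0$ vanishes in balanced designs. The other three measure the influence of one edge, one node and one eigenvector. They are analogues of the parameters in the exponential inequality of \citet{glz} for $U$-statistics.

\begin{theorem}\label{thm:cramer}
For every graph, all responses and all cluster sizes,
\[
\left|\frac{\PP(Z_I\le-x)}{\Phi(-x)}-1\right|\le C\delta(1+x^3),\qquad0\le x\le\delta^{-1/3}.
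\]
The same holds for $-Z_I$, and $\delta$ may be replaced by any larger number.
\end{theorem}

Thus $Z_I\xrightarrow{\mathcal D}\mathcal N(0,1)$ when $\delta\to0$, and the size of the test is then $\alpha(1+o(1))$ as long as $\log(1/\alpha)=o(\delta^{-2/3})$. Section \ref{sec:match} shows that the error and the range are of optimal order. The proof, in Appendix \ref{app:cramer}, covers general double-indexed permutation statistics.

For comparison, let $A_{(i,j)}$ consist of the edges that meet $(i,j)$, and $B_{(i,j)}$ of those that meet an edge of $A_{(i,j)}$. Write $R_{A_{(i,j)}}$ and $R_{B_{(i,j)}}$ for their total ranks. The fourth condition of \citet{chu} is
\begin{equation}\label{eq:old}
\sum_{(i,j)\in G_{\X}}R_i(j)R_{A_{(i,j)}}R_{B_{(i,j)}}=o(R_{\X,1}^{3/2}).
\end{equation}

\begin{corollary}\label{cor:graphs}
Suppose that $\min_sn_s\ge2$ and $\max_sn_s\le\Lambda\min_sn_s$ for a fixed $\Lambda$.
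\begin{enumerate}
\item[(a)] $\min(\delta,1)\le\delta_0+C(\Lambda)\,(\|w\|_{\op}+\sqrt I\,\|w\|_{\max})/\sqrt{R_{\X,1}}$.
\item[(b)] If $I$ is fixed and \eqref{eq:old} holds, then $\delta\to0$.
\item[(c)] If $G_{\X}$ is a $k$-NN or a $k$-MST with maximum degree $d_{\max}$, and $R_{\X,1}\ge\epsilon kN$, then
\[
\min(\delta,1)\le\delta_0+C(\Lambda,\epsilon)\left(\sqrt{d_{\max}/N}+\sqrt{I/(kN)}\right).
\]
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:graphs}. Part (b) recovers the theorem of \citet{chu} without their first three conditions. In the setting of part (c), their conditions force $k=o(\sqrt N)$ and weighted degrees $\sum_jw_{ij}=o(\sqrt{kN})$. In a balanced design we need only $d_{\max}=o(N)$ and $kn\to\infty$.

\subsection{Worst-Case Size}
If a few hubs carry a fixed share of the variance, then $\delta$ does not tend to zero. With many clusters the normal limit survives, but only down to a certain level. The next theorem places no restriction on the graph or the responses, other than through $\sigma$.

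\begin{theorem}\label{thm:free}
Let the design be balanced, let $x\ge0$, and suppose that
\[
\eta:=(I^{-1/35}+\sigma^{-1/7})(1+x^3)\le c_0 .
\]
\begin{enumerate}
\item[(a)] If $x^2\le5\log I$, then
\[
(1-C\eta)\,\Phi(-x)\le\PP(Z_I\le-x)\le(1+C\eta)\left\{\Phi(-x)+\frac1I\,\Phi\Big(-\frac x{\sqrt2}\Big)\right\},
\]
and the same holds for $-Z_I$.
\item[(b)] For the $2$-NN and the responses of Section \ref{sec:hubs}, which have $\sigma^2\asymp n$,
\[
\PP(Z_I\le-x)=(1+O(\eta))\left\{\Phi(-x)+\frac1I\,\Phi\Big(-\frac x{\sqrt2}\Big)\right\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:free}. In particular, in a balanced design, $I\to\infty$ and $\sigma\to\infty$ imply $Z_I\xrightarrow{\mathcal D}\mathcal N(0,1)$ for every sequence of graphs. Some condition on $\sigma$ is needed, as the Poisson limit in Section \ref{sec:match} shows.

\begin{corollary}\label{cor:size}
Consider balanced designs with $I\to\infty$ and $n\ge(\log I)^{23}$. Uniformly in $I^{-5/2}\le\alpha\le1/2$,
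\[
\sup\PP(Z_I\le z_\alpha)=(1+o(1))\left\{\alpha+I^{-1}\Phi(z_\alpha/\sqrt2)\right\},
\]
where the supremum is over all graphs and responses with $\sigma\ge(\log I)^{11}$. For $\alpha$ in this range, $\PP(Z_I\le z_\alpha)/\alpha\to1$ uniformly over these data if and only if $\alpha I^2\sqrt{\log I}\to\infty$.
\end{corollary}

To see this, take $x=-z_\alpha$. Then $x^2\le5\log I$ and $\eta\to0$ uniformly, so Theorem \ref{thm:free} gives the supremum and the lower bound $(1-o(1))\alpha$. By \eqref{eq:mills}, the squared ratio of $I^{-1}\Phi(z_\alpha/\sqrt2)$ to $\alpha$ has order $e^{x^2/2}/I^2\asymp1/\{\alpha(1+x)I^2\}$. This tends to zero when $\alpha\ge1/I$, and $x\asymp\sqrt{\log I}$ otherwise.

\section{Examples}

\subsection{A Matching}\label{sec:match}
Take a balanced design with $N$ even. Let $G_{\X}$ join $i$ to $i+N/2$ for $i\le N/2$, which is the $1$-NN of covariates arranged in close pairs. Let $Y_j=j+j^2/N^3$. Then $r_{i,i+N/2}=N/2+i-1$ and $r_{i+N/2,i}=N-i$. All edges have the same weight, so $Z_I$ is the standardized number of within-cluster edges.

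For fixed $n$ and $I\to\infty$, the $j$th factorial moment of this number tends to $\{(n-1)/2\}^j$. The limit is therefore Poisson with mean $(n-1)/2$, while $\delta\to\{(n-1)/2\}^{-1/2}$. Now let $n\to\infty$, with $I$ growing sufficiently fast. Cram\'er's theorem \citep[Chapter VIII]{petrov}, applied to the Poisson law, gives
\[
\log\frac{\PP(Z_I\le-x)}{\Phi(-x)}=-(1+o(1))\frac{\delta x^3}6\qquad\text{when }x\to\infty,\ x=o(\delta^{-1}).
\]
Hence the order of the error in Theorem \ref{thm:cramer} is attained, and the ratio need not tend to one when $x\asymp\delta^{-1/3}$.

\subsection{Two Hubs}\label{sec:hubs}
Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. Put $X_1=0$, $X_2=e_2/10$, and $X_j=e_j$ for $j\ge3$. The undirected $2$-NN consists of all edges that contain node $1$ or node $2$. Let $Y_j=3^j$, so that $r_{ij}=j-1$ and $r_{ji}=j-i$ for $i<j$. For $i\le2<j$ this gives
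\[
w_{ij}=2j/N+O(1/N),\qquad w^\circ_{ij}=2j/N-1+O(1/N).
\]
Also $w^\circ_{12}=O(1)$, and the entries of $w^\circ$ between other nodes are $O(1/N)$. Consequently,
\begin{equation}\label{eq:twohubs}
\sum_jw^\circ_{ij}w^\circ_{i'j}=\frac N3+O(1)\quad(i,i'\le2),\qquad\|w^\circ\|_{\Fr}^2=\frac{4N}3+O(1).
\end{equation}
In a balanced design with $N$ large, Lemma \ref{lem:dec} gives $\sigma^2\asymp n$. Each hub carries half of the variance. With probability about $1/I$ the hubs share a cluster, and then the conditional variance of $Z_I$ doubles. This produces the second term in Theorem \ref{thm:free}.

\section{Conclusion}
The normal calibration of the graph-based test holds, with small relative error, for graphs far denser and less regular than those previously covered. In a balanced design with many clusters it holds for every graph down to levels of roughly $I^{-2}$, and a graph with two hubs is asymptotically least favorable. At smaller levels, Theorem \ref{thm:cramer} still applies if $\delta$ is small enough. We have not evaluated the constants or optimized the exponents in $\eta$, so the results describe orders of accuracy and do not give numerical guarantees for small studies. The worst-case size in unbalanced designs remains open.

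\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:dec}}\label{app:dec}
From now on $\alpha$ and $\beta$ denote \emph{cells}, that is, elements of $\Omega=\{1,\dots,N\}^2$. Let $\nu$ give mass $1/N$ to each cell, let $P$ be the counting measure on the occupied cells $(i,\pi(i))$, and let $m=P+\nu$. For a function $v$ on $\Omega$, $|v|_r$ is its $L^r(\nu)$ norm and $|v|_m$ is its $L^2(m)$ norm. A kernel $J$ on $\Omega^2$ acts as an integral operator on $L^2(\nu)$. We write $|J|_2$ for its $L^2(\nu\otimes\nu)$ norm, and
\[
|J|_*=\max\Big\{\max_{\alpha,\beta}|J(\alpha,\beta)|,\ \max_\alpha|J(\alpha,\cdot)|_2,\ \max_\beta|J(\cdot,\beta)|_2,\ \sup_{|v|_2\le1}|Jv|_2\Big\}.
\]
A function on $\Omega$ is \emph{centered} if all its row and column sums vanish. We call
\[
W=\int b\,dP+\frac12\iint K\,dP\,dP
\]
\emph{canonical} if $b$ and every $K(\alpha,\cdot)$ are centered, $K$ is symmetric, and $K(\alpha,\beta)=0$ whenever $\alpha$ and $\beta$ share a row or a column. Write $K=K^++K^-$, where $K^+((i,k),(j,l))$ is symmetric and $K^-((i,k),(j,l))$ is antisymmetric in $k,l$.

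Consider the vectors with zero sum, and the symmetric and the antisymmetric matrices with zero diagonal and zero row sums. These three spaces carry inequivalent nontrivial irreducible representations of the symmetric group, of dimensions $N-1$, $N(N-3)/2$ and $(N-1)(N-2)/2$ \citep{diaconis}. The variables $\int b\,dP$ and $\iint K^\pm dP\,dP$ are traces of fixed operators against these representations. Schur orthogonality gives $\E W=0$ and
\begin{equation}\label{eq:var}
\V(W)=\frac{N|b|_2^2}{N-1}+\frac{N|K^+|_2^2}{2(N-3)}+\frac{N^2|K^-|_2^2}{2(N-1)(N-2)}.
\end{equation}

Off the diagonal, the three summands of $Q_{ij}=\bar Q+(\dot Q_i+\dot Q_j)/(N-2)+Q^\circ_{ij}$ lie in mutually orthogonal, permutation-invariant spaces. Expanding $w$ and $c$ in this way gives the first identity of the lemma. Hence $Z_I$ is canonical, with
\begin{equation}\label{eq:bK}
b(i,k)=\frac{\dot w_i\dot c_k}{(N-2)\sigma},\qquad K((i,k),(j,l))=\frac{w^\circ_{ij}c^\circ_{kl}}\sigma,\qquad K^-=0,
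\end{equation}
and the formulas for the mean and variance follow. \qed

\subsection{Proof of Theorem \ref{thm:cramer}}\label{app:cramer}
For \eqref{eq:bK} we have $\delta=\max(|b|_\infty,|K|_*)$. It suffices to apply the following result to $\pm Z_I$.

\begin{theorem}\label{thm:gen}
Let $W$ be canonical with variance one, and let $\delta\ge\max(|b|_\infty,|K|_*)$. Then $|\PP(W\ge x)/\bPhi(x)-1|\le C\delta(1+|x|^3)$ for $|x|\le\delta^{-1/3}$.
\end{theorem}

The claim is trivial if $\delta>1$, so assume $\delta\le1$. Let $\lambda=\delta^{-2/3}$, and let $q_0$ be the least even integer with $q_0\ge100\lambda$. Note that $q_0^3\delta^2\le C$ and $\delta^{-2}\le C^{q_0}$.

We use Stein's method for exchangeable pairs. The monotonicity argument in Step 5 below is due to \citet{sz} and \citet{zhang}, and the recursive bound on the tail ratio is in the spirit of \citet{cfs}. The main work is the estimate \eqref{eq:key} under a tilted law.

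\subsubsection*{Transpositions}
For a transposition $\tau=(i\,j)$ with $i<j$ and a function $S$ of $\pi$, put $S^\tau(\pi)=S(\pi\tau)$ and $\nabla_\tau S=S^\tau-S$. For a family $u=(u_\tau)$, put
\[
\av u=\frac1N\sum_\tau u_\tau,\qquad[u]=\av{u^2}^{1/2}.
\]
We usually drop the subscript $\tau$. The four cells of $\tau$ are
\[
\alpha_1=(i,\pi(i)),\quad\alpha_2=(j,\pi(j)),\quad\alpha_3=(i,\pi(j)),\quad\alpha_4=(j,\pi(i)).
\]
Let $\mu^-$ and $\mu^+$ be the counting measures on $\{\alpha_1,\alpha_2\}$ and $\{\alpha_3,\alpha_4\}$. Put $\mu=\mu^+-\mu^-=\nabla P$ and $|\mu|=\mu^++\mu^-$. Each unoccupied cell is created by exactly one transposition, so
\begin{equation}\label{eq:mu}
\av{\mu^+}=\nu-P/N,\quad\av{\mu^-}=(1-1/N)P,\quad\av\mu=\nu-P,\quad\av{|\mu|}\le m.
\end{equation}
By \emph{swapping} we mean substituting $\pi\tau$ for $\pi$ in the term indexed by $\tau$. This preserves expectations and exchanges $(\alpha_1,\alpha_2)$ with $(\alpha_3,\alpha_4)$. Call $u$ \emph{odd} if $u_\tau^\tau=-u_\tau$ for all $\tau$. For odd $u$, swapping gives
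\begin{equation}\label{eq:ibp}
\E(S\av u)=-\tfrac12\E\av{u\nabla S}.
\end{equation}

We use the moment inequalities of \citet[Section 4.4.1]{aps}: for every function $S$ of a uniform permutation and every $q\ge2$,
\begin{equation}\label{eq:aps}
\|S-\E S\|_q\le C\sqrt q\,\big\|[\nabla S]\big\|_q,\qquad\|(S-\E S)_+\|_q\le C\sqrt q\,\big\|[(-\nabla S)_+]\big\|_q.
\end{equation}
Suppose that $S,S_1,\dots,S_N\ge0$ satisfy $\sum_iS_i\le2S$ and $S-S^{(i\,j)}\le S_i+S_j$. Then $[(-\nabla S)_+]^2\le4S\max_iS_i$, and the second inequality yields
\begin{equation}\label{eq:self}
\|S\|_q\le2\E S+Cq\,\|\max\nolimits_iS_i\|_q.
\end{equation}

\subsubsection*{Two lemmas}
A random function $\phi=v+\int J(\cdot,\beta)(P-\nu)(d\beta)$ on $\Omega$, with $v$ and $J$ nonrandom, is \emph{admissible} if
\[
|v|_\infty+|J|_*\le C\delta,\qquad|v|_2^2+|J|_2^2+\int J(\alpha,\alpha)^2\,\nu(d\alpha)\le C.
\]

\begin{lemma}\label{lem:field}
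If $\phi$ is admissible, then
\begin{enumerate}
\item[(i)] $\E\int\phi^q\,dm\le\delta^{-2}(Cq\delta)^q$ for all even $q\ge2$;
\item[(ii)] $\big\||\phi|_m\big\|_{q_0}\le C$;
\item[(iii)] $\big\|\int\phi^4dm\big\|_4\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove (i) and (ii) with $\nu$ in place of $m$. They are clear for $v$, so consider $\ell=\phi-v$. By \eqref{eq:mu}, $\ell=-\av{\nabla\ell}$.

Fix $\alpha$ and let $S=\ell(\alpha)$. By \eqref{eq:ibp},
\[
\E S^q\le2q\,\E\av{\max(|S|,|S^\tau|)^{q-2}\int J(\alpha,\cdot)^2\,d|\mu|}.
\]
The maximum is invariant under swapping, so we may replace $|\mu|$ by $2\mu^+$. Since $|\nabla S|\le C\delta$ and $\av{\mu^+}\le\nu$,
\[
\E S^q\le4q\,|J(\alpha,\cdot)|_2^2\,(\|S\|_q+C\delta)^{q-2}.
\]
If $\|S\|_q\ge q\delta$, this gives $\|S\|_q^2\le Cq\delta^2$. So $\|S\|_q\le Cq\delta$ in any case. Substituting this on the right and integrating over $\alpha$ proves (i) for $\nu$.

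Next let $q=q_0$, $S=|\ell|_2$, $S_*=\max(S,S^\tau)$ and $\bar\ell=(\ell+\ell^\tau)/2$. Write $(\cdot,\cdot)$ for the inner product of $L^2(\nu)$. From \eqref{eq:ibp} and $\nabla S^2=2(\nabla\ell,\bar\ell)$,
\[
\E S^q=\tfrac12\E\av{(\nabla\ell,\nabla(S^{q-2}\ell))}\le\E\av{S_*^{q-2}|\nabla\ell|_2^2+qS_*^{q-4}(\nabla\ell,\bar\ell)^2}.
\]
Here $|\nabla\ell|_2^2\le4\int|J(\cdot,\beta)|_2^2\,|\mu|(d\beta)$ and $(\nabla\ell,\bar\ell)^2\le4\int(J^*\bar\ell)^2d|\mu|$, where $J^*$ is the adjoint. Again replace $|\mu|$ by $2\mu^+$. Then use $S_*\le S+C\delta$ and $|J^*\bar\ell(\beta)|\le|J^*\ell(\beta)|+C\delta|J(\cdot,\beta)|_2$ to obtain
\[
\E S^q\le C\,\E\left\{(S+C\delta)^{q-2}+q\delta^2(S^2+1)(S+C\delta)^{q-4}\right\}.
\]
As $q\delta\le C$, the right side is at most $C\|S\|_q^{q-2}$ when $\|S\|_q\ge1$. This proves (ii) for $\nu$.

To pass to $P$ we use the classical device of decoupling by a random subset. Let $\phi_j$ be the part of $\ell$ in which $\beta$ ranges over row $j$. For $\alpha$ in row $i$, put
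\[
v'(\alpha)=v(\alpha)+J(\alpha,\alpha)-\int_{\text{row }i}J(\alpha,\cdot)\,d\nu.
\]
Then $|v'|_\infty\le C\delta$, $|v'|_2\le C$, and $\phi=v'+\sum_{j\ne i}\phi_j$ at the cell $(i,\pi(i))$. For a set $A$ of $\lfloor N/2\rfloor$ rows, let
\[
\phi_A=\frac N{|A|}\,v'+\frac{N(N-1)}{|A|(N-|A|)}\sum_{j\notin A}\phi_j.
\]
This function is admissible and depends only on $\pi|_{A^c}$. Moreover, $\phi(i,\pi(i))$ is the average over $A$ of $1\{i\in A\}\phi_A(i,\pi(i))$. By Jensen's inequality it suffices to treat a fixed $A$.

Given $\pi|_{A^c}$, the map $\pi|_A$ is a uniform bijection between sets of size at least $N/3$. The conditional mean of $\sum_{i\in A}\phi_A(i,\pi(i))^q$ is therefore at most $3\int\phi_A^q\,d\nu$, which gives (i). It also gives $\|\max_{i\in A}|\phi_A(i,\pi(i))|\|_{q_0}\le Cq_0\delta$. Applying \eqref{eq:self} conditionally, we get
\[
\Big\|\sum_{i\in A}\phi_A(i,\pi(i))^2\Big\|_{q_0/2}\le6\big\||\phi_A|_2\big\|_{q_0}^2+Cq_0^3\delta^2\le C,
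\]
which gives (ii).

Finally, $(\int\phi^4dm)^4\le|\phi|_m^7(\int\phi^{18}dm)^{1/2}$ by H\"older's inequality. So (iii) follows from (i), (ii) and the Cauchy--Schwarz inequality.
\end{proof}

For a positive function $F$ of $\pi$, write $\E_FS=\E(FS)/\E F$ and $\omega_\tau=\nabla_\tau F/F$. The next lemma is a weighted analogue of the variance bound for Skorokhod integrals.

\begin{lemma}\label{lem:div}
Let $u$ be odd, and let $D(u)^2=N^{-2}\sum(\nabla_\tau u_\rho)^2$, the sum being over ordered pairs of disjoint transpositions $\tau,\rho$. Then
\[
\E_F\av u^2\le C\,\E_F\left\{(1+[\omega]^2)[u]^2+D(u)^2\right\}.
\]
\end{lemma}

\begin{proof}
If $U^\tau=-U$, then $2\E(FUS)=-\E\{U(F^\tau\nabla_\tau S+S\nabla_\tau F)\}$. The product $U\nabla_\tau S$ is invariant under swapping, so
\begin{equation}\label{eq:wibp}
2\E_F(US)=-\E_F(U\nabla_\tau S)-\E_F(US\omega_\tau).
\end{equation}
Taking $U=u_\tau$ and $S=\av u$ and summing over $\tau$ gives
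\[
2\E_F\av u^2=-N^{-2}\sum_{\tau,\rho}\E_F(u_\tau\nabla_\tau u_\rho)-\E_F(\av u\av{u\omega}).
\]
The last term is at most $\E_F\av u^2+\E_F([u]^2[\omega]^2)$ in absolute value.

If $\tau$ and $\rho$ overlap, \eqref{eq:wibp} gives $-\E_F(u_\tau\nabla_\tau u_\rho)=\E_F\{(2+\omega_\tau)u_\tau u_\rho\}$. Each $\tau$ overlaps fewer than $2N$ transpositions. By Cauchy--Schwarz, these pairs contribute at most $\E_F\{(4+\sqrt2[\omega])[u]^2\}$.

If $\tau$ and $\rho$ are disjoint, they commute, so $U=\nabla_\tau u_\rho$ satisfies $U^\rho=-U$. Then \eqref{eq:wibp}, applied to $\rho$ and $S=u_\tau$, gives
\[
-2\E_F(u_\tau\nabla_\tau u_\rho)=\E_F\{(\nabla_\tau u_\rho)(\nabla_\rho u_\tau+\omega_\rho u_\tau)\}.
\]
These pairs contribute at most $\E_F\{D(u)^2+D(u)[\omega][u]\}$. Adding the bounds proves the lemma.
\end{proof}

\subsubsection*{Local functions of $W$}
In this paragraph we need only $\V(W)\le1$, which by \eqref{eq:var} gives $|b|_2^2\le1$ and $|K|_2^2\le2$. Let $\ell=\int K(\cdot,\beta)P(d\beta)$ and $h=b+\ell$. Both are centered, and
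\begin{equation}\label{eq:Delta}
\Delta:=\nabla W=\int\frac{h+h^\tau}2\,d\mu=\int h\,d\mu+K(\alpha_1,\alpha_2)+K(\alpha_3,\alpha_4).
\end{equation}
By \eqref{eq:mu}, $-\av\Delta$ is the canonical statistic with coefficients $b$ and $2K-2K^+/N$. Let $\tilde W$ have coefficients $b$ and $\tilde K=K/2+K^+/(2N-2)$, and define $\tilde\ell$, $\tilde h$ and $\tilde\Delta$ from $\tilde W$. The same computation gives
\begin{equation}\label{eq:stein}
W=-\langle\tilde\Delta\rangle.
\end{equation}
The entries of $K^+$ are at most $\delta$ in absolute value, so $|K^+|_*\le N\delta$. Hence $|\tilde K|_*\le2\delta$. Also $|\tilde K|_2\le|K|_2$. Put $\KK=(K^2+\tilde K^2)^{1/2}$, entrywise, and
\begin{gather*}
\kappa^2=\KK(\alpha_1,\alpha_2)^2+\KK(\alpha_3,\alpha_4)^2,\qquad s=\int\KK(\cdot,\beta)^2\,m(d\beta),\\
g=(K+\tilde K)b,\qquad\chi=K\tilde\ell+\tilde K\ell.
\end{gather*}
On the four cells of $\tau$, both $|\nabla_\tau h|$ and $|\nabla_\tau\tilde h|$ are at most $\kappa_\tau$. We have $\E[\kappa]^2=|\KK|_2^2/(N-1)$. So \eqref{eq:self}, with $S_i=N^{-1}\sum_{j\ne i}\kappa_{(i\,j)}^2\le C\delta^2$, gives
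\begin{equation}\label{eq:kappa}
\big\|[\kappa]^2\big\|_q\le C(N^{-1}+q\delta^2),\qquad q\ge2.
\end{equation}

The functions $h$, $\tilde h$, $g$, $s/\delta$ and $\chi/\delta$ are admissible. For $h$ and $\tilde h$ this is immediate, and $g$ is nonrandom with $|g|_\infty+|g|_2\le C\delta$. For $s/\delta$, take $v=2\delta^{-1}\int\KK(\cdot,\beta)^2\nu(d\beta)$ and $J(\alpha,\beta)=\KK(\alpha,\beta)^2/\delta$. Then $|v|_\infty\le C\delta$, $|v|_2^2\le|v|_\infty|v|_1\le C$ and $0\le J\le C\KK$, and Schur's test bounds the operator norm of $J$ by $C\delta$. For $\chi/\delta$, the kernel is the operator $(K\tilde K+\tilde KK)/\delta$. Its diagonal is dominated by the function $v$ just defined, and the other bounds follow from Cauchy--Schwarz and the operator norms of $K$ and $\tilde K$.

Define
\[
M=1+[\kappa]+|h|_m+|\tilde h|_m+|g|_m+\frac{|s|_m+|\chi|_m}\delta,\qquad\xi=h^4+\tilde h^4+g^2,\qquad\Xi=\int\xi\,dm.
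\]
By Lemma \ref{lem:field} and \eqref{eq:kappa}, $\|M\|_{q_0}+\|\Xi\|_4\le C$. By \eqref{eq:Delta} and \eqref{eq:mu}, $[\Delta]\le CM$. Hence \eqref{eq:aps} gives
\begin{equation}\label{eq:mom}
\|W\|_q\le C\sqrt q,\qquad2\le q\le q_0.
\end{equation}
Finally, $\KK\le C\delta$ and $\int\KK(\alpha,\cdot)^4dP\le s(\alpha)^2$, so
\begin{equation}\label{eq:four}
\av{\kappa^4}+|s|_m^2+\iint\KK^4\,dm\,dm\le C\delta^2M^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Now $\V(W)=1$. By \eqref{eq:var}, $1\le2(|b|_2^2+|K|_2^2)\le4N\delta^2$, so $N^{-1}\le4\delta^2$. Fix $0\le x\le\delta^{-1/3}$ and put
\[
t=1+x,\qquad F=1/\bPhi(\min(W_+,x)).
\]
Then $t^2\le4\lambda$, $1\le F\le e^{t^2}$ and $|\nabla\log F|\le t|\Delta|$. Let $U=\frac12\langle\Delta\tilde\Delta\rangle$. By \eqref{eq:stein} and \eqref{eq:ibp}, $\E U=1$. Steps 1--4 prove
\begin{equation}\label{eq:key}
\E_F|U-1|+\E_F\big|\langle|\tilde\Delta|\Delta\rangle\big|\le C\delta t.
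\end{equation}

\emph{Step 1: a good event.} By \eqref{eq:Delta}, swapping and Lemma \ref{lem:field}(i),
\[
\E\av{\Delta^{q_0}}\le4^{q_0}\E\int h^{q_0}dm\le(C_*\delta^{1/3})^{q_0}
\]
for an absolute constant $C_*\ge1$. Call $\tau$ \emph{large} if $|\Delta_\tau|>eC_*\delta^{1/3}$, and \emph{small} otherwise. This property is invariant under swapping. Let $B=\av{1\{\tau\text{ is large}\}}$. Then $\E B\le e^{-q_0}$ and $B\le C\lambda M^2$.

For small $\tau$ we have $t|\Delta|\le C$, so $F^\tau\le CF$ and $|\omega|\le Ct|\Delta|$. For every $\tau$, $|\omega|\le e^{4\lambda}$. Therefore
\[
[\omega]\le CtM+e^{4\lambda}\sqrt B\le Ce^{5\lambda}M.
\]
Let $\mathcal A=\{M\le e\|M\|_{q_0},\ B\le e^{-8\lambda}\}$. On $\mathcal A$ we have $M\le C$, $B\le1/4$ and $[\omega]\le Ct$. Markov's inequality gives $\PP(\mathcal A^c)\le2e^{-92\lambda}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:bad}
\E_F(|S|1_{\mathcal A^c})\le C\delta^2\qquad\text{whenever }\|S\|_2\le Ce^{20\lambda}.
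\end{equation}
In particular, $\E_FM^2\le C$ and $\E_F[\omega]^4\le Ct^4$.

\emph{Step 2: $\E_F\Xi\le C\delta^2$.} For a nonrandom centered $v$, swapping and \eqref{eq:mu} give
\[
\E\Big(S\int v\,dP\Big)=\E\av{\nabla S\int v\,d\mu^+}.
\]
Take $v=K(\beta,\cdot)$ and $S=F\ell(\beta)^3$. Write $\nabla S=F\omega\ell(\beta)^3+F^\tau\nabla(\ell(\beta)^3)$, and swap in the second term. This gives
\[
\E_F\ell(\beta)^4=\E_F\{\ell(\beta)^3(K\hat\omega)(\beta)\}-\E_F\av{\nabla(\ell(\beta)^3)\int K(\beta,\cdot)\,d\mu^-},
\]
where $\hat\omega$ is the density of $\av{\omega\mu^+}$ with respect to $\nu$. This density equals $\omega_\tau$ on the two cells created by $\tau$ and vanishes on occupied cells. Hence
\[
|K\hat\omega|_4\le(|K\hat\omega|_\infty|K\hat\omega|_2)^{1/2}\le\delta|\hat\omega|_2=\sqrt2\,\delta[\omega].
\]
The term in angle brackets is at most $C\ell(\beta)^2s(\beta)+C\int K(\beta,\cdot)^4dm$ in absolute value. Integrate over $\beta$, apply Young's inequality to absorb the powers of $\ell$, and use \eqref{eq:four}. We obtain
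\[
\E_F|\ell|_4^4\le C\,\E_F(\delta^4[\omega]^4+\delta^2M^2)\le C\delta^2.
\]
The same holds for $\tilde\ell$. Since $|b|_4^4+|g|_2^2\le C\delta^2$, it follows that $\E_F\int\xi\,d\nu\le C\delta^2$.

For the occupied cells, \eqref{eq:mu} gives
\[
\frac34\int\xi\,dP\le B\int\xi\,dP+\av{1\{\tau\text{ is small}\}\int\xi\,d\mu^-}.
\]
By \eqref{eq:bad}, the first term on the right has $\E_F$-mean at most $\frac14\E_F\int\xi\,dP+C\delta^2$. In the second term we swap. We then use $F^\tau\le CF$, and $\xi^\tau\le C(\xi+\kappa^4)$ on the cells of $\tau$. Its $\E_F$-mean is thus at most $C\,\E_F(\int\xi\,d\nu+\av{\kappa^4})\le C\delta^2$. Rearranging completes the step.

\emph{Step 3: three odd families.} Let $y_r$ and $z_r$ be the values of $(h+h^\tau)/2$ and $(\tilde h+\tilde h^\tau)/2$ at $\alpha_r$. Then $\Delta=y_3+y_4-y_1-y_2$ and $\tilde\Delta=z_3+z_4-z_1-z_2$. The families
\begin{gather*}
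u^{(1)}=(y_1-y_2)(z_1-z_2)-(y_3-y_4)(z_3-z_4),\\
u^{(2)}=|\tilde\Delta|\Delta,\qquad u^{(3)}=\int g\,d\mu
\end{gather*}
are odd. We claim that each satisfies
\begin{equation}\label{eq:uD}
[u]^2+D(u)^2\le C(\Xi+\delta^2M^2).
\end{equation}
For $u^{(3)}$ we have $[u]^2\le4\Xi$ and $D(u)=0$.

For the other two, let $\zeta_\tau=(y_r,z_r)_{r\le4}\in\mathbb R^8$. Then $[u]^2\le C\av{|\zeta|^4}\le C(\Xi+\av{\kappa^4})$. If $\tau$ and $\rho$ are disjoint, $\tau$ does not move the cells of $\rho$. So each coordinate of $\nabla_\tau\zeta_\rho$ equals $\int K(\alpha,\cdot)d\mu_\tau$ or $\int\tilde K(\alpha,\cdot)d\mu_\tau$ for a cell $\alpha$ of $\rho$. Also
\[
|\nabla_\tau u_\rho|\le C(|\zeta_\rho|+|\nabla_\tau\zeta_\rho|)\,|\nabla_\tau\zeta_\rho|.
\]
Summing the squares with \eqref{eq:mu} gives
\[
D(u)^2\le C\av{|\zeta|^2\int s\,d|\mu|}+C\iint\KK^4\,dm\,dm.
\]
The first term is at most $C(\av{|\zeta|^4}+|s|_m^2)$, so \eqref{eq:uD} follows from \eqref{eq:four}.

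Lemma \ref{lem:div}, Step 2 and \eqref{eq:bad} now give, for $j=1,2,3$,
\begin{equation}\label{eq:three}
\E_F\langle u^{(j)}\rangle^2\le C\,\E_F\{(1+[\omega]^2)(\Xi+\delta^2M^2)\}\le C\delta^2t^2.
\end{equation}
The case $j=2$ bounds the second term of \eqref{eq:key}.

\emph{Step 4: the first term of \eqref{eq:key}.} Expanding the products,
\begin{align*}
\Delta\tilde\Delta-u^{(1)}={}&2(y_3z_3+y_4z_4)+2(y_1z_2+y_2z_1)\\
&-(y_3+y_4)(z_1+z_2)-(y_1+y_2)(z_3+z_4).
\end{align*}
Replace $y_r,z_r$ on the right by $h(\alpha_r),\tilde h(\alpha_r)$. This changes $\av{\cdot}$ of the right side by at most $CM[\kappa]$. Put $H_0=\int h\tilde h\,dP$. Since $h$ and $\tilde h$ are centered, the sums over $\tau$ of the four signed terms become
\[
2N\int h\tilde h\,d\nu-2H_0,\qquad2\int h\,dP\int\tilde h\,dP-2H_0,\qquad2H_0,\qquad2H_0.
\]
Thus $U=\frac12\langle u^{(1)}\rangle+\int h\tilde h\,d\nu+R$, where
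\[
|R|\le\frac1N\Big|\int h\,dP\int\tilde h\,dP\Big|+CM[\kappa].
\]
Let $T=\int\ell\tilde\ell\,d\nu$. Then $\int h\tilde h\,d\nu=|b|_2^2+\int g\,dP+T$, and $\int g\,dP=-\langle u^{(3)}\rangle$ because $g$ is centered. Since $\E U=1$ and odd families have mean zero,
\[
U-1=\tfrac12\langle u^{(1)}\rangle-\langle u^{(3)}\rangle+(T-\E T)+(R-\E R).
\]

Let $q=2t^2$, so that $2\le q\le q_0/2$. The density $F/\E F$ has mean one and is at most $e^{t^2}$. H\"older's inequality therefore gives $\E_F|S|\le\sqrt e\,\|S\|_q$ for every $S$.

We have $\nabla T=\int\chi\,d\mu+\int\nabla\ell\,\nabla\tilde\ell\,d\nu$, and the last integral is at most $C\int s\,d|\mu|$ in absolute value. So $[\nabla T]\le C\delta M$, and \eqref{eq:aps} gives $\|T-\E T\|_q\le C\delta t$.

The bound \eqref{eq:mom} applies to the canonical statistics $\frac14\int h\,dP$ and $\frac14\int\tilde h\,dP$. Together with \eqref{eq:kappa} and $N^{-1}\le4\delta^2$, it gives $\|R\|_q\le C(\delta^2q+\delta\sqrt q)\le C\delta t$. These two bounds and \eqref{eq:three} prove \eqref{eq:key}.

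\emph{Step 5: Stein's equation.} Let $f$ be the bounded solution of
\[
f'(y)-yf(y)=\bPhi(x)-1\{y>x\}.
\]
Then $f(y)=\bPhi(x)\Phi(y)/\varphi(y)$ for $y\le x$, and $yf(y)$ increases from $-\bPhi(x)$ to $\Phi(x)$ \citep[Lemmas 2.2 and 2.3]{cgs}. So $f'$ is the difference of the nonnegative nondecreasing functions $yf(y)+\bPhi(x)$ and $1\{y>x\}$. Let $\psi$ be their sum. We have $\psi(y)\le\bPhi(x)$ for $y\le0$, $\psi(y)\le\bPhi(x)/\bPhi(y)$ for $0\le y\le x$, and $\psi\le2$ everywhere. Hence $\psi(W)\le2\bPhi(x)F$.

By \eqref{eq:stein} and \eqref{eq:ibp}, $\E\{Wf(W)\}=\frac12\E\langle\tilde\Delta\nabla f(W)\rangle$. Therefore
\[
\bPhi(x)-\PP(W>x)=\E\{f'(W)(1-U)\}-\frac12\E\av{\tilde\Delta\int_0^\Delta\{f'(W+y)-f'(W)\}\,dy}.
\]
By monotonicity, the integral is at most $\Delta\nabla\psi(W)$ in absolute value. By \eqref{eq:ibp}, $\frac12\E\langle u^{(2)}\nabla\psi(W)\rangle=-\E\{\psi(W)\langle u^{(2)}\rangle\}$. With $\varrho(x)=\PP(W>x)/\bPhi(x)$, the estimate \eqref{eq:key} now yields $|\varrho(x)-1|\le C\delta t\,\E F$. Also
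\[
\E F=2+\int_0^x\frac{\varphi(y)}{\bPhi(y)}\varrho(y)\,dy\le2+t\int_0^x\varrho(y)\,dy.
\]
It follows that $\varrho(x)\le C+C\delta^{1/3}\int_0^x\varrho$ on $[0,\delta^{-1/3}]$. Gr\"onwall's inequality gives $\varrho\le C$ there, and hence $|\varrho(x)-1|\le C\delta t^3$.

Taking left limits proves the theorem for $x>0$. For $x\le0$, apply the last bound to $-W$ and take complements.
\end{proof}

\subsection{Proof of Corollary \ref{cor:graphs}}\label{app:graphs}
Constants here may depend on $\Lambda$. For a symmetric $Q$ with zero diagonal, each row sum is at most $\sqrt N\|Q\|_{\row}$ in absolute value, and the vector of row sums has length at most $\sqrt N\|Q\|_{\op}$. The definition of $Q^\circ$ then gives
\[
\|Q^\circ\|_{\max}\le C\|Q\|_{\max},\qquad\|Q^\circ\|_{\row}\le C\|Q\|_{\row},\qquad\|Q-Q^\circ\|_{\Fr}\le C\|Q\|_{\op}.
\]
In particular, $\|w^\circ\|_{\row}\le\|w^\circ\|_{\op}\le C\|w\|_{\op}$, $\|c^\circ\|_{\max}\le C$, and $\|c^\circ\|_{\row}^2+\|c^\circ\|_{\op}\le CN/I$.

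Take distinct $i,i'$ in one cluster and distinct $j,j'$ in another. Then $c^\circ_{ii'}+c^\circ_{jj'}-c^\circ_{ij}-c^\circ_{i'j'}=2$, so the squares of these four entries sum to at least one. Averaging over the choices, and summing over $\lfloor I/2\rfloor$ disjoint pairs of clusters, gives $\|c^\circ\|_{\Fr}^2\ge c_0N^2/I$.

Note that $\|w\|_{\Fr}^2\ge2R_{\X,1}$. Part (a) is thus trivial unless $\|w\|_{\op}$ is at most a small multiple of $\|w\|_{\Fr}$. In that case $\|w^\circ\|_{\Fr}\ge\|w\|_{\Fr}/2$, and Lemma \ref{lem:dec} gives $\sigma^2\ge c_0R_{\X,1}/I$. Substituting in the definition of $\delta$ proves (a).

For (b), let $d=\max_i\sum_jw_{ij}$. The edges at a maximizing node contribute at least $d^3$ to the left side of \eqref{eq:old}, so $d=o(R_{\X,1}^{1/2})$. Since $\|w\|_{\max}\le\|w\|_{\op}\le d$, the lower bound on $\sigma$ applies. As $\delta_0\le2d/\sigma$, part (b) follows from (a).

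For (c), the edges of a $k$-NN or $k$-MST can be oriented so that every out-degree is at most $k$. The oriented adjacency matrix has row sums at most $k$ and column sums at most $d_{\max}$. Hence $\|w\|_{\op}\le4\sqrt{kd_{\max}}$, and (c) follows from (a). \qed

\subsection{Proof of Theorem \ref{thm:free}}\label{app:free}
We condition on the positions of the hubs and apply Theorem \ref{thm:gen} to the rest. Conditioning on high-degree nodes to obtain a normal variance mixture is an idea used by \citet{bdmm} for weak limits of quadratic forms in independent variables.

Let $\theta=I^{-1/35}+\sigma^{-1/7}\le c_0$. Then $\sigma^{-1}\le\theta^7$ and $N^{-1}\le I^{-1}\le\theta^{35}$. Part (a) uses only $|w_{ij}|\le2$, so it applies equally to $-Z_I$.

\emph{Step 1: the hubs.} In a balanced design, $b=0$ in \eqref{eq:bK}, and $c^\circ_{kl}=c_{kl}-\bar c$ for $k\ne l$, where $\bar c=(n-1)/(N-1)\le1/I$. Every row of $c^\circ$ has squared norm $L=(n-1)(1-\bar c)\ge(n-1)/2$, and $\|c^\circ\|_{\op}\le2(n-1)$. By Lemma \ref{lem:dec}, $\sigma^2=L\|w^\circ\|_{\Fr}^2/(2N-6)$. Hence the operator norm of $K$ is at most $4/\sqrt I$, its entries are $O(\theta^7)$, and
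\begin{equation}\label{eq:gram}
\int K((i,k),\cdot)K((j,l),\cdot)\,d\nu=\frac{2(N-3)}N\cdot\frac{(w^\circ w^\circ)_{ij}}{\|w^\circ\|_{\Fr}^2}\cdot\frac{(c^\circ c^\circ)_{kl}}L.
\end{equation}
For $k\ne l$ in the same cluster, $(c^\circ c^\circ)_{kl}=L-(1-\bar c)^2$. For different clusters, $(c^\circ c^\circ)_{kl}=(N-2)\bar c^2-2(n-1)\bar c$, which is at most $4L/I$ in absolute value.

By \eqref{eq:gram}, $p_i=|K((i,k),\cdot)|_2^2$ does not depend on $k$, and $\sum_ip_i=|K|_2^2=2(N-3)/N$. Define the set of hubs by $H=\{i:p_i>\theta^2\}$. Then $|H|\le2\theta^{-2}$.

\emph{Step 2: the conditional statistic.} Condition on $\pi|_H$. The rest of $\pi$ is a uniform bijection, with cells $\Omega'=H^c\times\pi(H)^c$. We split $Z_I$ according to the number of hubs in a pair.

Pairs of hubs contribute a constant of size $O(|H|^2\theta^7)=O(\theta^3)$.

Pairs with one hub contribute $\int_{\Omega'}b_0\,dP$, where $b_0=\sum_{i\in H}K((i,\pi(i)),\cdot)$. The function $b_0$ is centered on $\Omega$ and has entries $O(\theta^5)$. Its row and column sums on $\Omega'$ are therefore $O(\theta^3)$. Centering it on $\Omega'$ changes the entries by $O(\theta^3/N)$ and the statistic by a constant $O(\theta^3)$.

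For pairs without hubs, apply Lemma \ref{lem:dec} to the restrictions of $w^\circ/\sigma$ to $H^c$ and of $c^\circ$ to $\pi(H)^c$. Their row sums are $O(\theta^5)$ and $O(\theta^{-2})$. We get a constant $O(\theta^3)$, a linear part with entries $O(\theta^3/N)$, and a kernel that differs from $K$ by $O(\theta^5/N)$ in each entry.

Thus $Z_I$ is conditionally a constant $O(\theta)$ plus a canonical statistic $W'$ on $\Omega'$, with coefficients
\[
b'=b_0+O(\theta^3/N),\qquad K'=K+O(\theta^5/N)
\]
entrywise. The measure that replaces $\nu$ on $\Omega'$ is $\{N/(N-|H|)\}\nu=(1+O(\theta^{33}))\nu$. Since $p_i\le\theta^2$ outside $H$,
\begin{equation}\label{eq:cdelta}
\max(|b'|_\infty,|K'|_*)\le C\theta.
\end{equation}

\emph{Step 3: the conditional variance.} Let $\sigma_H^2$ be the variance of $W'$. We have $|b_0|_2^2\le2|H|$ and $\int_{\Omega\setminus\Omega'}b_0^2\,d\nu=O(|H|\theta^{10})$. So \eqref{eq:var} gives
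\[
\sigma_H^2=|b_0|_2^2+\frac12\iint_{\Omega'\times\Omega'}K^2\,d\nu\,d\nu+O(\theta).
\]
Removing the rows in $H$ reduces $\frac12|K|_2^2$ by $\sum_{i\in H}p_i+O(|H|^2\theta^{14})$. Removing the columns in $\pi(H)$ then multiplies it by $1+O(|H|/N)$, because $K$ has product form and the rows of $c^\circ$ have equal norms. The middle term is therefore $1-\sum_{i\in H}p_i+O(\theta)$. As it is nonnegative, $\sum_{i\in H}p_i\le1+C\theta$.

Now expand $|b_0|_2^2$. By \eqref{eq:gram}, pairs of hubs in different clusters contribute $O(|H|/I)$. Hence
\begin{equation}\label{eq:cvar}
\sigma_H^2=1+\sum_{i\sim j}\int K((i,\pi(i)),\cdot)K((j,\pi(j)),\cdot)\,d\nu+O(\theta),
\end{equation}
where the sum is over ordered pairs of distinct hubs that $\pi$ sends to the same cluster. Put
\[
\hat p_i=\frac{p_i}{\max(1,\sum_{j\in H}p_j)},\qquad v=\sum_{i\sim j}\sqrt{\hat p_i\hat p_j}.
\]
By Cauchy--Schwarz, $\sigma_H^2\le(1+v)(1+C\theta)$.

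\emph{Step 4: the conditional tail.} Let $\Pi$ be the conditional probability that $Z_I\le-x$. Fix a small absolute constant $\sigma_0$, to be chosen before $c_0$. If $\sigma_H\ge\sigma_0$, then \eqref{eq:cdelta} and Theorem \ref{thm:gen}, applied to $-W'/\sigma_H$, give
\begin{equation}\label{eq:ctail}
\Pi=(1+O(\eta))\,\bPhi(x/\sigma_H).
\end{equation}
Here the shift $O(\theta)$ has been absorbed using $|(\log\bPhi)'(y)|\le1+|y|$.

If $\sigma_H<\sigma_0$ and $x\ge1$, apply \eqref{eq:mom} to $W'/\sigma_0$, with $\delta=C\theta/\sigma_0$ and $q=2x^2$. This is allowed because $\eta\le c_0$. Markov's inequality gives $\Pi\le(C\sigma_0)^{2x^2}$, which is at most $\bPhi(x)$ for small $\sigma_0$. For $x<1$ we trivially have $\Pi\le C\bPhi(x)$. So in all cases
\begin{equation}\label{eq:cupper}
\Pi\le C\bPhi(x)+(1+C\eta)\,\bPhi(x/\sqrt{1+v}).
\end{equation}

\emph{Step 5: averaging over the hubs.} Let $r$ be $|H|$ minus the number of clusters that receive a hub. Place the hubs one at a time. Each falls in an already occupied cluster with conditional probability at most $|H|(n-1)/(N-|H|)\le|H|/I$, since $|H|\le I$. Because $|H|^2\le4\theta^{-4}\le4\theta I^{1/7}$,
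\[
\PP(r\ge j)\le(|H|^2/I)^j\le(4\theta I^{-6/7})^j,\qquad j\ge1.
\]
On $\{r=0\}$, \eqref{eq:cvar} and \eqref{eq:ctail} give $\Pi=(1+O(\eta))\bPhi(x)$. This proves the lower bound in (a).

On $\{r\ge1\}$ we use \eqref{eq:cupper}, whose first term contributes $O(\theta)\bPhi(x)$. We bound the mean of $\bPhi(x/\sqrt{1+v})$ on three events. Let $\hat p_{(1)}\ge\hat p_{(2)}\ge\cdots$ be the ordered hub weights, with ties broken in a fixed way.

First suppose that $r=1$ and the two heaviest hubs share a cluster. This has probability at most $1/I$, and $v\le1$. The contribution is at most $I^{-1}\bPhi(x/\sqrt2)$.

Next suppose that $r=1$ and some other pair shares a cluster. Since $\hat p_{(1)}+2\hat p_{(3)}\le1$, we have $v\le2\sqrt{\hat p_{(1)}\hat p_{(3)}}\le1/\sqrt2<3/4$. By \eqref{eq:mills}, the contribution is at most
\[
C\theta I^{-6/7}e^{3x^2/14}\,\bPhi(x)=C\theta\Big(\frac{e^{x^2/4}}I\Big)^{6/7}\bPhi(x)\le C\theta\Big\{\bPhi(x)+\frac1I\bPhi\Big(\frac x{\sqrt2}\Big)\Big\}.
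\]

Finally suppose that $r=j\ge2$. No cluster receives more than $j+1$ hubs, so $v\le j$. By \eqref{eq:mills} and $x^2\le5\log I$,
\[
\bPhi(x/\sqrt{1+v})\le2^je^{jx^2/6}\,\bPhi(x)\le(2I^{5/6})^j\,\bPhi(x).
\]
These events contribute at most $\sum_{j\ge2}(8\theta)^j\bPhi(x)\le C\theta\bPhi(x)$. Adding all the contributions proves (a).

\emph{Step 6: the extremal graph.} For the data of Section \ref{sec:hubs}, \eqref{eq:twohubs} and \eqref{eq:gram} give $p_i=1/2+O(1/N)$ for $i\le2$, while $p_i=O(1/N)$ for $i\ge3$. Thus $H=\{1,2\}$. Also $1/n=O(\sigma^{-2})=O(\theta)$. The two hubs share a cluster with probability $\bar c=(1+O(\theta))/I$. By \eqref{eq:twohubs}, \eqref{eq:gram} and \eqref{eq:cvar}, we have $\sigma_H^2=2+O(\theta)$ on that event and $\sigma_H^2=1+O(\theta)$ otherwise. Averaging \eqref{eq:ctail} proves (b). \qed

\end{document}
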